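# Spider Solitaire with Face-Down Cards is PSPACE-Complete on Ten Piles, with Two or Four Suits

Claude

*Autonomous unpublished manuscript*

## Spider Solitaire

Stern [1] gave an NP-completeness proof for generalized Spider Solitaire, adapted from Helmert's proof for FreeCell [2]. Besides lengthening the suits, he lets the number of piles grow, and he turns every card face up on the ground that the complexity could not otherwise be determined.

This paper removes both changes. We prove that with ten piles, two or four suits of length n, and uniformly shuffled face-down cards, it is PSPACE-complete to decide whether a given position can be won with at least a given probability. The probabilities in our reduction are exponentially small, which we show is unavoidable with many face-down cards, a fixed number of piles and an empty stock. We also settle the one-suit game with an empty stock. It is solvable in polynomial time on any fixed number of piles, and PSPACE-complete when that number may grow.

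The NP-completeness of Klondike [3] likewise assumes visible cards. The closest earlier results on hidden information are the PSPACE-hardness of Mah-Jongg solitaire [4] and of Minesweeper [5], the latter also with exponentially small probabilities. Both build on games against nature [6]. For Tetris, the passage from a growing to a fixed number of columns was made in [7]. I know of no published complexity result for Spider with face-down cards.

With ten piles there is no room for a pile per variable. We store bits in the suits of two pairs of descending chains, which the player must first build and later untangle. The idea that two stacks, each filled and emptied once, can check a computation is due to Baker and Book [8]. The reserve that finishes our games is a version of the big pile of [1, 2].

The rules are as follows. The deck consists of eight *sets* of cards, each of a single suit and with ranks 1, …, n. The sets are divided equally among s ∈ {1, 2, 4} suits. Cards of rank n are *kings*.

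- Cards lie in w piles or in a face-down *stock*. In each pile the face-down cards are beneath the face-up cards. A face-down card is turned up when it is uncovered.
- A *chain* is a sequence of face-up cards, each after the first lying on the previous one and having rank one less. A *run* is a chain in one suit, and its *head* is its card of highest rank.
- Any run at the top of a pile, maximal or not, may be moved to an empty pile or onto a top card whose rank exceeds that of the head by one.
- If no pile is empty, the player may deal one stock card face up onto each pile.
- A run of length n at the top of a pile is removed. The player wins by removing all cards.

The ordinary game has n = 13 and w = 10.

## Spider Solitaire task

A **task** T is a position as the player sees it. It lists the removed sets and, card by card, the piles and the stock, with a blank for each unseen card. All arrangements of the unseen cards in the blanks are equally likely. We write **odds(T)** for the greatest probability of winning, over all strategies.

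**Theorem 1.** *Fix s ∈ {2, 4} and w ≥ 10. Given T and a rational p > 0, it is PSPACE-complete to decide whether odds(T) ≥ p. For every fixed 0 < ε < 1, it is PSPACE-hard even to distinguish*

$$\mathrm{odds}(T)=p\qquad\text{from}\qquad \mathrm{odds}(T)\le 2^{-n^{1-\varepsilon}}p .$$

*Hardness holds with an empty stock and all face-down cards in one pile. For w = 10, the hard positions can be reached by legal play from a deal of ten equally high piles, with only their top cards face up and the remaining cards in the stock.*

**Theorem 2.** *With one suit and an empty stock, odds(T) can be computed exactly in time $n^{O(w)}$.*

**Theorem 3.** *Fix s ∈ {1, 2, 4} and let w be part of the input. Deciding whether odds(T) ≥ p is PSPACE-complete. For some constant δ > 0, it is PSPACE-hard to distinguish odds(T) = 1 from odds(T) ≤ $2^{-n^{\delta}}$, even with an empty stock.*

## Spider Solitaire domain

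A card is **exposed** if it is on top of its pile. Its **support** is the card directly beneath it. We use two consequences of the rules throughout.

- A card changes its support only as the head of a move. If no pile is empty, this requires an exposed card of the next higher rank.
- A card cannot move while a card of another suit lies anywhere above it.

Each turning of a card, including each card dealt, counts as a separate forced step. After any play, the cards still unseen are uniformly arranged. It suffices to consider deterministic strategies.

## Proof: Spider Solitaire is in PSPACE

Regard the k unseen cards as distinguishable, and put N(T) = k!·odds(T). If k = 0, then N(T) is 1 or 0 according to whether a win is reachable. Otherwise

$$N(T)=\max_{T'}\sum_c N(T'_c). \tag{1}$$

Here T′ ranges over the positions that are reachable without turning a card and in which a card is about to be turned. The sum is over the k possibilities c for that card, and $T'_c$ is the resulting position. An empty maximum is 0.

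Reachability is decidable in polynomial space by Savitch's theorem. The recursion has depth at most 8n, and its values are integers at most (8n)!. Thus odds(T) is computable in polynomial space for all s and w, with or without a stock.

## Proof: one suit on a fixed number of piles is in P when the stock is empty

With an empty stock, each pile always consists of an untouched bottom part of the original pile, followed by a possibly empty chain. (A newly turned card starts a chain.) Record, for every pile, the length of the first part and the end ranks of the second. There are at most $(18n^3)^w$ such records.

With one suit, the record determines the position, since the number of removed sets follows from the number of cards. We can therefore evaluate (1) by dynamic programming and graph search. This proves Theorem 2. ∎

The same count explains the small probabilities in Theorem 1. For any s, a task with an empty stock and k face-down cards satisfies

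$$\mathrm{odds}(T)\le (k+1)(18n^3)^w\,2^{-k/8}.$$

Indeed, a winning play has a moment with exactly j = ⌊k/2⌋ face-down cards. Its record determines their places and the number $j_r$ of them of each rank r. If $k_r$ cards of rank r were unseen at the start, those places hold those ranks with probability $\prod_r\binom{k_r}{j_r}/\binom kj$. At least k/8 ranks have $k_r\ge1$, and for them $\binom{k_r}{j_r}\le2^{k_r-1}$. Also $\binom kj\ge2^k/(k+1)$. A union bound over the records gives the inequality.

## Proof: Spider Solitaire is PSPACE-hard on ten piles

We use Shamir's theorem [9] in its public-coin form with perfect completeness. From a quantified Boolean formula y, one can compute in polynomial time a circuit with ordered inputs, each designated a *coin* or a *choice*. The inputs are set in order, coins uniformly at random and choices by a player who sees the earlier inputs. The greatest probability of output 1 is 1 if y is true and at most 1/2 otherwise.

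### An intermediate game

A **grid game** has m rounds and a parameter L ≥ 4. In round g a fair coin $x_g$ is shown, except that $x_1=0$. The player then chooses bits $u_g,v_g$. The player wins if every constraint in a given list holds. There are two kinds of constraint.

- A *coin constraint* requires $u_g=x_g$.
- A *clause* forbids one value of $(u_g,v_g,u_{g'},v_{g'})$, where g′ − g ∈ {L, L+1}.

Constraints mention only rounds 2, …, m−L−2. The *value* of the game is the greatest probability of winning.

**Lemma 4.** *Given y and t, one can construct, in time polynomial in |y| and t, a grid game with m + L ≤ t·poly(|y|). Its value is 1 if y is true and at most $2^{-t}$ otherwise.*

*Proof.* Evaluate the circuit on a row of one-bit registers 1, …, W, with W polynomial in |y|. Each step does one of three things: it loads the next input into register 1, it replaces two adjacent registers by a function of their contents, or it tests that register 1 holds 1. Swaps, copies and gates are steps of the second kind. Repeat the program t times with fresh inputs.

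Put L = W+4. For i ≥ 1 and 0 ≤ j ≤ W with i ≡ j (mod 2), let the two bits of round

$$g(i,j)=iL+(i+j)/2$$

represent registers j and j+1 at time i. Registers 0 and W+1 are dummies. These rounds are distinct, and later times have later rounds. Moreover, g(i+1, j−1) = g(i,j)+L and g(i+1, j+1) = g(i,j)+L+1.

Insert idle steps so that each operation acts on two registers represented in the same round, and each loaded input appears at an odd time. Every new register value other than a loaded input is then a function of the bits chosen L or L+1 rounds earlier. Clauses enforce these values and the tests. A loaded input is the bit u of its round, and receives a coin constraint if it is a coin. Finally, append unconstrained rounds. Winning now amounts to winning t successive copies of the circuit game. ∎

### Two words

Given a grid game, put h = 20 + 360(2m+2L+2) and n = 300h. Divide the ranks 20, …, h−1 into **sections** of 360 ranks, numbered 0, 1, 2, … from the highest down. Each section consists of 18 **tiles** of 20 ranks. The **offset** of a rank is its residue modulo 20. We attach rank h to section 0.

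There are two **tapes**, each divided into blocks 0, …, m:

| | Block 0 | Block g, for 1 ≤ g ≤ m |
|---|---|---|
| Tape 1 | sections 0, …, 2L+1 | sections 2(g+L) and 2(g+L)+1 |
| Tape 2 | section 0 | sections 2g−1 and 2g |

If g′ − g ∈ {L, L+1}, then block g of tape 1 and block g′ of tape 2 share one section.

**Word τ** assigns a letter to every rank of tape τ. The letter is 0 except in the following cases.

**Lock tiles:** In the lowest tile of every block, that tape's word has 1 at offsets 1 and 2. In block g ≥ 1 it also has $u_g$ at offset 8 and $v_g$ at offset 13.

**Coin tiles:** For 1 ≤ g ≤ m, word 1 has $x_g$ at offset 10 of the second lowest tile of section 2(g+L). If round g has a coin constraint, offsets 5, …, 15 of this tile read

$$u_g,\,0,\,0,\,1,\,1,\,x_g,\,0,\,0,\,1,\,1,\,u_g .$$

**Clause tiles:** A clause on rounds g and g′ forbids α = β = γ = η = 1, where α, β, γ, η are literals of $u_g,v_g,u_{g'},v_{g'}$ respectively. Give it one of the 16 remaining tiles of the shared section. There word 1 has α at offset 5 and β at offset 8, and word 2 has γ at offset 7 and η at offset 10.

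In either word, both neighbours of a variable letter are constants in the same block.

For b = 20, 25, …, h−5, **cell b** consists of the ranks b, …, b+5. Given values for the variables, let $X_\tau$ be the set of i ∈ {0, …, 4} such that word τ is defined at both b+i and b+i+1 and takes different values there.

- The cell is **good** if, for some Y ∈ {{1,2,4}, {0,2,3}}, each of $X_1,X_2$ is contained in one of {2,3,4}, Y and {0,1,2}.
- The cell is **fatal** if $X_1\supseteq\{0,4\}$, or if both $X_1\supseteq\{0,3\}$ and $X_2\supseteq\{1,4\}$.

**Lemma 5.** *If all constraints hold, every cell is good. If a constraint fails, its tile contains a fatal cell starting at offset 5 or 10.*

*Proof.* At offset 5 of a clause tile, $X_1$ receives 0 when α = 1 and receives 2, 3 when β = 1. Likewise $X_2$ receives 1, 2 when γ = 1 and receives 4 when η = 1. So the cell is fatal if the clause fails. If α or β is 0, take Y = {1,2,4}. If γ or η is 0, take Y = {0,2,3}.

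For a coin constraint, the cells at offsets 5 and 10 have $X_2$ empty. If $u_g=x_g$, each has $X_1$ equal to {0,2} or {2,4}. Otherwise one of them has $X_1=\{0,2,4\}$.

In every other cell, each set is empty or is one of {0}, {4}, {0,2} and {2,3}. ∎

### The tableau

We describe the task T for four suits and ten piles. For two suits, read ♣ as ♠ and ♦ as ♥; the proof is unchanged. Identify the bit 0 with ♠ and the bit 1 with ♥.

Each tape owns one spade and one heart of each of its ranks, called **tape cards**. Those of block g ≥ 1 *belong to round g*. The stock is empty, and one set of diamonds has been removed. The piles are shown in Figure 1.

| Pile | Contents, from bottom to top |
|---|---|
| $A_1$ | ♠(h+4), ♠(h+1), tape cards |
| $A_2$ | the reserve, ♠(h+3), ♠(h+2), ♠(h+1), tape cards |
| $B_1$, $B_2$ | a king, tape cards |
| $R$ | a king, ♠(h+2), ♣9, ♣10, tape cards |
| $U_0$ | a king, reading cards, ♣7, ♣8, tape cards |
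| $U_1$ | a king, reading cards, ♣5, ♣6, tape cards |
| $V_0$ | a king, reading cards, ♣3, ♣4, tape cards |
| $V_1$ | a king, reading cards, ♣1, ♣2, tape cards |
| $H$ | 2m face-down cards, one face-up card |

*Figure 1. The initial tableau.*

**Tape piles:** Block 0 of tape τ forms two chains. The one in $A_\tau$ has the suits given by word τ, and the one in $B_\tau$ has the opposite suits.

**Program pile:** At a constant letter of block g ≥ 1, the card with the suit of the letter is the **leader** and the other card is the **follower**. From the top, R holds the following for g = 1, …, m in turn: the round-g leaders of tape 1, those of tape 2, the round-g followers of tape 1, and those of tape 2. Each list is in decreasing order of rank.

**Choice piles:** At a letter $u_g$ or $\neg u_g$, pile $U_a$ receives the card whose suit is the value of that letter when $u_g=a$. From the top, both piles are ordered by round, then by tape, then by decreasing rank. The piles $V_0,V_1$ do the same for $v_g$. Because of the lock tiles, every choice pile holds a card from every block g ≥ 1 of each tape.

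**Hidden pile:** The two cards at the letter $x_g$ are the **coin cards** of round g. The spade of round 1 is on top of H. The other 2m−1 coin cards and ♣11 are face down.

**Reading cards:** These are ♣20, …, ♣h. The cards ♣(h−5), ♣(h−4), ♣(h−3) and ♣h lie on kings. The others are arranged as follows, for each cell b:

| Card | ♣b | ♣(b+1) | ♣(b+2) | ♣(b+3) | ♣(b+4) |
|---|---|---|---|---|---|
| Support | ♣(b+8) | ♣(b+9) | ♣(b+10) | ♣(b+2) | ♣(b+1) |

No card supports two others, and passing to the support twice always increases the rank. So these cards form four stacks, with ♣20, ♣23, ♣24 and ♣25 on top.

**Reserve:** This holds all remaining cards. Its order and the suits of the seven kings are fixed below. Its top card will be ♣(h+1).

Call the hidden arrangement **orderly** if, from the top, H holds the two coin cards of round 1, then those of round 2, and so on, with ♣11 last. This has probability

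$$p=2^{m-1}/(2m)!.$$

In an orderly arrangement, let $x_g$ be the suit of the upper coin card of round g. Conditional on orderliness, $x_2,\dots,x_m$ are independent fair bits. We will prove that

$$\mathrm{odds}(T)=p\cdot(\text{value of the grid game}). \tag{2}$$

### From a grid strategy to a Spider strategy

Assume the arrangement is orderly.

*Writing.* At the start of round g, read $x_g$ from the top of H and choose $u_g,v_g$ by an optimal grid strategy. Extend $A_1$ and then $A_2$ through block g, using the leaders, the piles $U_{u_g}$ and $V_{v_g}$, and the upper coin card. Then extend $B_1$ and $B_2$ with the other cards of the round.

After m rounds, the tape cards in $A_\tau$ spell word τ and those in $B_\tau$ spell its complement. Move ♣10, …, ♣1 onto ♣11. Suppose now that the grid game was won, so that every cell is good.

*Reading.* Say that tape τ is **crossed at r** if each of its cards of rank r lies on its card of rank r+1 of the other suit. The lowest crossing of a tape can be undone whenever ♣(r+1) is exposed. To do so, park the run with head of rank r from $A_\tau$ on that club, move the corresponding run from $B_\tau$ to $A_\tau$, and move the parked run to $B_\tau$. Higher crossings are unaffected.

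Treat the cells in increasing order. On reaching cell b there are no crossings below b, and the four choice piles show ♣(b+3), ♣(b+4), ♣(b+5) and the run ♣b, …, ♣20. Call i *open* when ♣(b+i+1) is exposed. At first the open set is {2,3,4}. There are two ways to proceed.

- Move ♣(b+3) onto ♣(b+4), so that {1,2,4} is open. Then move both onto ♣(b+5).
- Move ♣(b+4) onto ♣(b+5), so that {0,2,3} is open. Then move ♣(b+3) onto it.

Both end with {0,1,2} open. Since the cell is good, one of them offers each tape a moment when all of $X_\tau$ is open. Undo that tape's crossings in the cell at that moment, from lowest to highest. Afterwards move the growing club run successively onto ♣(b+1), ♣(b+2) and ♣(b+3). This uncovers ♣(b+8), ♣(b+9) and ♣(b+10), as the next cell requires. In the last cell it uncovers three kings.

*Finishing.* Move the spade run of $A_1$, with head ♠(h+1), onto R. Move the spade run of $A_2$, with head ♠(h+3), onto ♠(h+4). This uncovers the reserve.

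Apart from the kings and the reserve, six runs remain: the reading clubs, and the runs in $B_1$, $B_2$, R, $A_1$ and H. They do not depend on the bits. Complete them to sets in that order. For each one, move the missing higher cards from the reserve onto an exposed king, then move the run, and then move the missing lower cards from the reserve. Finally, complete the diamonds from the reserve.

Three kings are exposed at the start, and moving each of the first four runs uncovers another. Assign suits to the kings in the order in which they become available, and stack the reserve, as at most 13 runs, in the order of use. The player wins. This proves "≥" in (2).

### From a Spider strategy to a grid strategy

Now fix any winning play, on any arrangement. Let $a_1$ be the ♠(h+1) of $A_1$, and let $a_2$ be the ♠(h+3) of $A_2$. The **main phase** lasts up to and including the first move of $a_2$. Everything below concerns this phase.

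The reserve is inaccessible, and it holds all remaining cards of ranks 12 and h+5. Hence ♣11, ♠(h+4) and the kings cannot move, no pile becomes empty, and no set is completed.

The card $a_2$ can move only onto ♠(h+4), so $a_1$ must move first, onto one of the two cards of rank h+2. The one in $A_2$ can be uncovered only if the one in R is exposed. So *every tape card of R moves before $a_1$ or $a_2$ does*.

Call a tape card **placed** if it is in block 0 or has moved. No tape card outside block 0 starts on a card of the next higher rank. Indeed, in R and the choice piles, ranks decrease going down the pile within a block, and they jump by more than a section when the tape changes. No two cards of H have adjacent ranks. Thus such a card first moves as the head of a run, and from then on it always lies on a card of the next higher rank.

Let $d_g$ be the moment just after the last leader of round g is placed. Let $e_g$ be the moment just after its last follower is placed, and let $e_0$ be the start. Up to $e_m$ the card ♣10 has not moved. It follows in turn that ♣8, ♣6, ♣4 and ♣2 have not moved, so the reading cards are still covered.

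**Lemma 6.** *The arrangement is orderly, and there are bits $u_g,v_g$ for 1 ≤ g < m with the following properties.*

1. *They are determined by the play up to $d_g$, at which time no coin card of a later round has been seen.*
2. *At $e_m$, blocks 0, …, m−1 of tape τ form two chains, in $A_\tau$ and $B_\tau$. Within each block, apart from its two lowest ranks, one chain spells word τ and the other spells its complement.*

*Proof.* We show by induction that, for g < m, the cards placed at $e_g$ are exactly those of blocks 0, …, g, and that they form chains as described. This holds for g = 0. Assume it for g−1, and consider the period from $e_{g-1}$ to $e_{g+1}$.

*Step 1: the tapes do not interact.* We check, move by move, that two conditions persist.

(a) In the lock tile of block g−1 of each tape, both cards of offset 2 remain on their supports, which have the other suit.

(b) For every k, no card of round k is placed until $e_{k-1}$ has been reached.

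While these hold, an exposed or movable tape card is of one of three kinds. It has one of the three lowest ranks of block g−1, or it belongs to round g, g+1 or g+2, or it is a later coin card. Here we use that R and each choice pile hold cards of every round.

Such cards of tape 2 lie in sections numbered at most 2g+4. Those of tape 1 lie in sections numbered at least 2(g−1+L)+1 ≥ 2g+7. All other exposed cards have rank at most 11. So the next move puts a tape card on a card of its own tape.

This move preserves (a), because both cards of offset 3 are covered. It preserves (b), because a card of round k either starts in R or needs a round-k support that starts in R.

Consequently, once both cards of rank r of a tape are placed, they occupy both of their possible supports, and neither changes support again before $e_{g+1}$. We then call rank r of that tape **sealed**.

*Step 2: all of round g is placed by $e_{g+1}$.* Let k ∈ {g, g+1}, and let rank r carry a variable letter in block k. Both cards of rank r−1 come from R and are placed by $e_k$. So both cards of rank r have been exposed by then.

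In particular, both coin cards of round k are exposed before any later coin card moves. They therefore lie above all later coin cards and above ♣11. Over the whole induction, this proves that the arrangement is orderly.

Taking k = g+1, we see that H and every choice pile have exposed a card of round g+1. So their cards of round g have all been placed.

*Step 3: the first chain.* Fix a tape, and let ρ be the lowest rank of its block g. Up to $d_g$, no move has involved a follower of round g. Hence at $d_g$ the leaders of ranks ρ+3, ρ+2, ρ+1, ρ form a chain, with suits ♠, ♥, ♥, ♠.

The leader ρ+2 cannot move while this chain is intact. The only possible first change to the chain is to move the leader ρ onto the follower ρ+1. By the time that follower is exposed, the follower ρ+2 has been placed, which seals rank ρ+2. Therefore the leader ρ+3 carries a card of the other suit from $d_g$ to $e_{g+1}$. Neither it nor any card beneath it moves during that time.

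By Step 2, every round-g card among these was already placed at $d_g$, and so lies on a card of its tape of the next higher rank. Following supports, we find at $d_g$ a chain of placed cards containing one card of every rank of the block. At constant letters these are the leaders. At a variable letter of rank r the other card is unplaced, since only the leader of rank r+1 has been available as a support.

Thus at $d_g$ exactly one card is placed for each variable letter of round g, in both tapes. Suppose that the card for the first literal of $u_g$ came from $U_a$. Then the first round-g card of $U_{1-a}$ still covers the rest of that pile, so the cards for all literals of $u_g$ came from $U_a$. Define $u_g=a$, and define $v_g$ in the same way. The placed coin card is the upper one, and the lower one still covers all later coin cards. This proves property 1 and shows that the chain spells the word.

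*Step 4: the second chain.* At $e_g$ the follower ρ+2 lies on the follower ρ+3. Their suits differ, and rank ρ+2 is sealed. Following supports as in Step 3, we find that the remaining cards of the block of ranks at least ρ+2 are placed at $e_g$ and form a second chain. The cards of ranks ρ+1 and ρ come from R, so they are placed as well and continue the two chains.

The chains rest on the two lowest cards of block g−1. By (a) and sealing, these have remained in $A_\tau$ and $B_\tau$. By (b), no later card is placed at $e_g$. This completes the induction.

For g = m−1, sealing preserves the chains until $e_m$, which gives property 2. ∎

**Lemma 7.** *The bits of Lemma 6 satisfy every constraint.*

*Proof.* Otherwise Lemma 5 gives a fatal cell b in a coin tile or clause tile. Constraints avoid the last L+2 rounds, so Lemma 6 describes this cell on both tapes. At $e_m$, for 0 ≤ i ≤ 4, the four tape cards of rank b+i lie on the four tape cards of rank b+i+1, and tape τ is crossed at b+i exactly when $i\in X_\tau$. Outside the reserve, each of these ranks has just one further card, its reading card.

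Let $f_3$ and $f_4$ be the times at which ♣(b+3) and ♣(b+4) first move, taken as ∞ if this does not happen in the main phase. The card ♣(b+1) is covered until $f_4$, so no card of rank b changes support between $e_m$ and $f_4$. Similarly, no card of rank b+1 changes support between $e_m$ and $f_3$.

Choose (τ, i, j) as follows. If $X_1\supseteq\{0,4\}$, take (1, 0, 4). Otherwise take (1, 0, 3) if $f_3\le f_4$, and (2, 1, 4) if $f_4<f_3$. In each case $i,j\in X_\tau$, and the crossing of tape τ at b+i survives until $f_j$. It keeps all cards of higher rank in $A_\tau$ and $B_\tau$ from moving, so the crossing at b+j survives too.

At $f_j$, the fifth card of rank b+j is put on a card of rank b+j+1. All five possible supports are now occupied, so no card of rank b+j changes support again in the main phase. The crossing at b+j is therefore permanent.

Whether or not $f_j$ is finite, a heart lies above $a_\tau$ from $e_m$ onward. So $a_\tau$ cannot move in the main phase, a contradiction. ∎

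Given a Spider strategy, play the grid game as follows. On seeing $x_1,\dots,x_g$, simulate the strategy on an orderly arrangement up to $d_g$, and read off $u_g,v_g$. If the simulation needs a later coin, never reaches $d_g$, or does not define the bits, choose them arbitrarily. By Lemmas 6 and 7, the Spider strategy wins only on orderly arrangements, and whenever it wins, so does this grid strategy. This proves "≤" in (2).

By Lemma 4, n ≤ tq for some q polynomial in |y|. Taking $t=q^{\lceil1/\varepsilon\rceil}$ gives $t\ge n^{1-\varepsilon}$, and hence the gap in Theorem 1.

For w > 10, add piles holding the single cards ♦(h+6), ♦(h+8), …, taken from the reserve. They can neither move nor receive a card in the main phase, and they are collected when the diamonds are completed.

### Reaching the position from a deal

Let w = 10, and call the cards of the removed set *fillers*. Deal ten piles of height 2m+1. One is H. Each of the others has its bottom card as in T, covered by 2m fillers. The first row of the stock puts the filler king on H and nine more fillers on the other piles. The player moves all the fillers to H, and we choose their ranks so that they form a run there.

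Each later row puts the next filler on H. The rest of the row is of one of two kinds.

- It brings one card of T to its pile, together with eight fillers that are moved to H.
- It brings the next nine cards of a reserve run already begun, and these are gathered on $A_2$.

The opening uses at most h fillers. The cards of T outside the reserve number at most 6h, and so use at most 54h fillers. The reserve has at most 13 runs and uses at most 7n/9 + h. The total is less than n = 300h.

Since 10 divides 8n, the remaining fillers make up whole rows. They complete their set, which is removed. This leaves T, and no face-down card of H has been seen. Theorem 1 is proved. ∎

The construction also applies to a circuit with no coin inputs, with H turned face up in an orderly arrangement. So the fully visible game with two or four suits is NP-hard on ten piles without a stock.

## Proof: on a wide tableau, a certain win is PSPACE-hard to recognize

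Take t successive copies of the circuit game for y, and add a final choice variable for each gate. This gives a game on a CNF formula whose value is 1 or at most $2^{-t}$. Let K ≥ 1 be its number of coins, and put M = 2K². We pass through a maze of keys and doors, a standard device in hardness proofs for games (see [10]).

**The maze:** A token walks in a directed graph, using each edge at most once, and wins by taking the *exit* edge. Some edges are paired as *key* and *door*, and a door may be taken only after its key. There are also K *chutes*. These are edges whose ends are unknown until they are taken, and are drawn uniformly without replacement from vertices $z_1,\dots,z_M$. Half of these vertices are labelled 0 and half are labelled 1.

The graph has a stage for each variable, in order, and then a stage for each clause. Each stage is joined to the next by a single edge, and the last is left by the exit.

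- A variable stage has two branches, one for each value, which merge at its end. A branch contains a key for each literal occurrence that it makes true.
- For a choice variable, the entrance leads to both branches.
- For coin i, the entrance leads through keys (i,1), …, (i,M) to a chute. From each $z_j$, a path through door (i,j) leads to the branch of coin i given by the label of $z_j$.
- A clause stage has parallel paths through the doors of its literal occurrences.

After the chute of coin i, the doors to later coins are locked. Returning to an earlier stage loses, since the edge from that stage to the next has been used. A winning walk therefore plays the formula game in order.

If y is true, the token can always win. In any case, given the past, a chute produces either label with probability at most M/(2(M−K)). By backward induction, the winning probability is at most $(1-K/M)^{-K}\le2$ times the value of the formula game.

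By subdividing edges and inserting binary trees, we may assume that all in-degrees and out-degrees are at most 2. We may also assume that the ends of keys and the starts of doors are distinct vertices, each with one incoming and one outgoing edge.

**Maze piles:** All maze cards are spades. Give the vertices distinct positive multiples of 5 as ranks r(·), with one exception: the start of a door gets rank one more than the end of its key.

- An ordinary edge a → b is a pile with r(a) on top of r(b)+1.
- A key a → b and its door c → d share one pile, holding r(a), r(c), r(d)+1 from the top. Recall that r(c) = r(b)+1.
- A chute from a is the card r(a) on a face-down card. Another M−K piles each have a new multiple of 5 on a face-down card. The face-down cards are the $r(z_j)+1$.
- The start vertex a has a pile with the single card r(a)+1.
- The exit, from a vertex a, is the card r(a) on top of the reserve.

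No rank is used more than twice.

**Clearing piles:** Let Z be the number of maze cards. Take n to be the largest maze rank plus 2Z+2. Add piles holding the single spades n, n−2, …, n−2Z. The reserve holds all other cards, and begins from the top with the spades n−1, n−3, …, n−2Z+1.

Until the exit is taken, no bottom card has an accessible card of the next higher rank, so no pile becomes empty. We claim that exactly one exposed card has a card of the next lower rank outside the reserve, and that it has rank r(a)+1, where a is the token's vertex. This is true at the start.

A move onto that card does one of two things. It may shift a previously moved card off the other card of rank r(a)+1, which leaves the token at a. Or it may take the card of an unused edge leaving a, which uncovers the card for the end of that edge. A door's card r(c) is buried until its key is taken. The token then leaves the end of the key by putting r(c)−1 on that card, and the two form a movable run. So the claim persists, and plays correspond to walks in the maze.

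Once the reserve is uncovered, build the spades n−1, …, n−2Z on the king. This empties Z piles. Move every maze card into one of them, turning up all face-down cards. Then assemble the eight sets one at a time in decreasing order of rank, starting each new set in a vacated pile. Each card comes either from a one-card pile or from the reserve, which is stacked in the order of use. This succeeds for every hidden arrangement.

Thus odds(T) = 1 if y is true, and odds(T) ≤ $2^{1-t}$ otherwise. With t = |y|+1, the suit length n is polynomial in |y|, so $2^{1-t}\le2^{-n^\delta}$ for a constant δ > 0. Together with membership in PSPACE, this proves Theorem 3. ∎

## References

[1] J. Stern. Spider Solitaire is NP-Complete. arXiv:1110.1052, 2011.

[2] M. Helmert. Complexity results for standard benchmark domains in planning. *Artificial Intelligence* 143(2), pp. 219–262, 2003.

[3] L. Longpré and P. McKenzie. The complexity of Solitaire. *Theoretical Computer Science* 410, pp. 5252–5260, 2009.

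[4] A. Condon, J. Feigenbaum, C. Lund and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing* 26(2), pp. 369–400, 1997.

[5] M. de Bondt. The computational complexity of Minesweeper. arXiv:1204.4659, 2012.

[6] C. Papadimitriou. Games against nature. *Journal of Computer and System Sciences* 31, pp. 288–301, 1985.

[7] S. Asif, M. Coulombe, E. Demaine, M. Demaine, A. Hesterberg, J. Lynch and M. Singhal. Tetris is NP-hard even with O(1) rows or columns. *Journal of Information Processing* 28, pp. 942–958, 2020.

[8] B. Baker and R. Book. Reversal-bounded multipushdown machines. *Journal of Computer and System Sciences* 8, pp. 315–332, 1974.

[9] A. Shamir. IP = PSPACE. *Journal of the ACM* 39(4), pp. 869–877, 1992.

[10] G. Viglietta. Gaming is a hard job, but someone has to do it! *Theory of Computing Systems* 54, pp. 595–621, 2014.
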